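# A Short Proof of the PivotHash Guarantee for Sparse Binary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

PivotHash (Pratap, Revanuru, Ravi and Kulkarni, 2020) compresses binary vectors using $k$ random pivots. Its main theorem says that, for a pair of $\psi$-sparse and well-spread vectors, $O(\psi\log\psi)$ pivots preserve Jaccard Similarity, Cosine Similarity, Inner Product and Hamming Distance exactly, with constant probability. We give a short proof based on one remark: it suffices that each non-zero index is closely followed by a pivot.

The hypothesis needs a correction. If it is imposed on each vector separately, as in the printed definition, the theorem is false. It holds when the union of the two supports is well-spread around the circle of indices. Our proof in fact bounds the failure probability for every pair of vectors, and we show that this bound recovers the original conclusion in every case where that conclusion is true.

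**Keywords:** Feature Hashing, Binary Data, PivotHash, Coupon Collector.

## 1. Introduction

Documents and other sets of features are often stored as binary vectors with many coordinates and few ones. Feature hashing shortens such a vector by grouping its coordinates into buckets and keeping one bit per bucket. Pratap et al. (2020) introduced PivotHash, which determines the whole grouping from a few random indices called pivots. This note simplifies its analysis.

**Isolating the non-zero indices.** Suppose that the indices at which at least one of two vectors is non-zero all fall in different buckets. Then sketching only renames these indices, and the similarity of the vectors does not change. This idea comes from Pratap et al. (2018a,b) and also underlies the original analysis of PivotHash. That analysis estimates the collision probability of two indices, sums it over all pairs, and then passes to the four measures through several corollaries.

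**Why one event per index is enough.** PivotHash arranges the indices on a circle. A pivot just after an index $i$ separates $i$ from everything between that pivot and the point opposite $i$. One pivot therefore handles all non-zero indices in the half circle ahead of $i$. Of any two indices, one lies in the half circle ahead of the other. So no collision probability has to be computed.

### 1.1. Our Contribution

We place the indices $1,\dots,d$ clockwise on a circle and add them modulo $d$. Throughout, $d\ge4$, $k\ge1$, input vectors are non-zero, and
$$r=\lfloor d/2\rfloor-1\ \ge\ d/5 .$$

**Definition 1.** *A vector in $\{0,1\}^d$ is $\psi$-sparse if it has at most $\psi$ ones. A sketch $\mathbf u\mapsto\mathbf u'$ is* exact *on $\mathbf u,\mathbf v$ if Jaccard Similarity, Cosine Similarity, Inner Product and Hamming Distance all take the same values on $\mathbf u',\mathbf v'$ as on $\mathbf u,\mathbf v$.*

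**Definition 2.** *Given $\mathbf u,\mathbf v$, let $S$ be the union of their supports. For $i\in S$, let $g_i$ be the least positive integer with $i+g_i\in S$, and put $\ell_i=\min(g_i,r)$. The* pair *$\mathbf u,\mathbf v$ is* well-spread *with constant $c>0$ if $g_i\ge cd/\psi$ for all $i\in S$.*

Decreasing $c$ weakens this condition, so we always take $c\le1/5$. Our main result concerns the unmodified algorithm, recalled in Subsection 3.1.

**Theorem 3.** *For any $\mathbf u,\mathbf v\in\{0,1\}^d$,* PivotHash *with $k$ pivots produces sketches of length $\mathrm N\le2k$, and it fails to be exact on $\mathbf u,\mathbf v$ with probability at most*
$$F(k)=\sum_{i\in S}e^{-k\ell_i/d}.$$
*In particular, let $0<\varepsilon<1$, and let $\mathbf u,\mathbf v$ be a well-spread pair of $\psi$-sparse vectors with constant $c$. Then $k=\lceil(\psi/c)\ln(2\psi/\varepsilon)\rceil$ pivots give an exact sketch with probability at least $1-\varepsilon$.*

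For fixed $c$ and $\varepsilon$, this is $O(\psi\log\psi)$ pivots, as in Theorem 3 of Pratap et al. (2020).

There is one difference in the hypothesis. Definition 2 of that paper requires $|i-j|=\Omega(d/\psi)$ only for non-zero indices of the *same* vector. With that meaning of "well-spread", the theorem is false.

**Proposition 4.** *If $S$ contains two neighbouring indices of the circle, then* PivotHash *is exact on $\mathbf u,\mathbf v$ with probability at most $3k/d$.*

For example, let $\mathbf u$ be well-spread in the printed sense, with $\mathbf u[d]=0$, and let $\mathbf v$ be its shift by one position. Both vectors satisfy the printed hypothesis. Yet for fixed $\psi$ and $k=O(\psi\log\psi)$, the success probability tends to $0$ as $d\to\infty$. The two supports must therefore be considered together. The unit vectors $\mathbf e_1,\mathbf e_d$ show in the same way that distances must be measured around the circle.

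The next result shows that Theorem 3 gives up no true case of the original claim.

**Theorem 5.** *Let $\mathbf u,\mathbf v$ be arbitrary. If* PivotHash *with $k$ pivots is exact on them with probability at least $q>0$, then for every integer $t\ge1$,*
$$F(10tk)\le\frac{13}{q}\,e^{-q(t-1)}.$$

Thus, whenever $O(\psi\log\psi)$ pivots succeed with constant probability on a family of pairs, well-spread or not, the bound in Theorem 3 proves this, with a change only in the hidden constant. Proposition 4 and Theorem 5 justify the formulation of Theorem 3 and play no part in its proof.

Table 1 compares our proof with the original one, which is the only earlier analysis of PivotHash that we know of.

*Table 1: The two arguments. Statement numbers in the middle column are those of the original paper.*

| Ingredient | Pratap et al. (2020) | This note |
|---|---|---|
| Probability computed | two indices collide (Theorem 8) | an interval contains no pivot |
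| Union bound | one event per pair of indices | one event per index |
| Spreading constant | the estimates assume $c>2$ | any $c>0$ |
| From one vector to two | Corollary 9, stated without proof and false as printed | no separate step |
| The four measures | Corollaries 9, 11, 12 and Proposition 10 | all at once |

### 1.2. Applicability of our results

**Datasets.** The proof applies unchanged to a dataset of $n$ vectors all of whose pairs are well-spread (Corollary 6). It needs no factor $\log n$, unlike Corollary 13 of Pratap et al. (2020). The assumption is restrictive, however: such a dataset uses at most $\psi/c$ coordinates in total.

**Pairs that are not well-spread.** The quantity $F(k)$ can be read off the sorted supports. By Theorems 3 and 5, it determines, up to a constant factor, how many pivots a given pair needs for any fixed success probability in $(0,1)$.

## 2. Background

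| Notation | Meaning |
|---|---|
| $d$, $\mathrm N$ | lengths of the input and of the sketch |
| $\psi$, $k$ | sparsity bound and number of pivots |
| $\lvert\mathbf u\rvert$ | number of ones of $\mathbf u$ |
| $\langle\mathbf u,\mathbf v\rangle$ | number of indices where both vectors are $1$ |
| $\mathrm{d_H}(\mathbf u,\mathbf v)$ | number of indices where the vectors differ |
| $\mathrm{JS}(\mathbf u,\mathbf v)$ | $\langle\mathbf u,\mathbf v\rangle/\lvert S\rvert$ |
| $\cos(\mathbf u,\mathbf v)$ | $\langle\mathbf u,\mathbf v\rangle/\sqrt{\lvert\mathbf u\rvert\,\lvert\mathbf v\rvert}$ |

We recall the closest earlier ideas. No result from the works below is assumed in our proofs.

**BCS – parities of random buckets (Pratap et al., 2018a,b).** BCS sends each index to an independent random bucket and stores the parity of each bucket. PivotHash keeps the parities and replaces the assignment of indices to buckets.

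**SimHash – random hyperplanes (Charikar, 2002).** SimHash records on which side of a random hyperplane a point lies. PivotHash applies a discrete version of this rule to indices on a circle. Plan and Vershynin (2013) and Bilyk and Lacey (2015) show that random hyperplanes cut subsets of a sphere into small cells. The latter use an occupancy argument, with a union bound over pairs of points of a net.

**Coupon collecting and covering the circle.** Bounding the chance that random points miss one of several intervals is the classical coupon collector argument; see Stevens (1939) for the related covering problem on the circle. The variance bound in the proof of Theorem 5 is the standard one for empty bins, which are negatively correlated; see Dubhashi and Ranjan (1998).

## 3. Detailed Results

### 3.1. PivotHash Details

The algorithm of Pratap et al. (2020) has three steps.

**Step 1:** Draw pivots $p_1,\dots,p_k$ independently and uniformly from $\{1,\dots,d\}$.

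**Step 2:** For $a,p\in\{1,\dots,d\}$, let $d_{cyc}(a,p)$ be $a-p$ if $p\le a$, and $d+a-p-1$ otherwise. Put $h_p(a)=0$ if $d_{cyc}(a,p)<d/2$, and $h_p(a)=1$ otherwise. The bucket of $a$ is $\mathcal H(a)=(h_{p_1}(a),\dots,h_{p_k}(a))$.

**Step 3:** For each of the $\mathrm N$ values $x$ taken by $\mathcal H$, output $\mathbf u'[x]=\sum_{a:\mathcal H(a)=x}\mathbf u[a]\bmod 2$.

We use only the following property of $d_{cyc}$, which is immediate from its definition:
$$d_{cyc}(p+t,\,p)\in\{t-1,\,t\}\qquad(0\le t<d).\tag{1}$$

**Proof of Theorem 3.** For $i\in S$, the window $\{i+1,\dots,i+\ell_i\}$ contains no pivot with probability $(1-\ell_i/d)^k\le e^{-k\ell_i/d}$. So, with probability at least $1-F(k)$, every window contains a pivot. Assume that this happens.

Any two distinct elements of $S$ can be written as $i$ and $i+t$ with $1\le t\le d/2$. Take a pivot $p=i+s$ in the window of $i$. Then $1\le s\le g_i\le t$ and $s\le d/2-1$, so (1) gives
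$$d_{cyc}(i+t,p)\ \le\ t-s\ <\ d/2\ \le\ d-s-1\ \le\ d_{cyc}(i,p).$$
Hence $h_p(i+t)\ne h_p(i)$, and $\mathcal H$ is injective on $S$. Apart from coordinates where both vectors are zero, the pair $\mathbf u',\mathbf v'$ is then the pair $\mathbf u,\mathbf v$ with its coordinates renamed. All four measures are therefore unchanged.

By (1), $d_{cyc}(p+t,p)$ is non-decreasing in $t$, so each $h_p$ changes value at most twice around the circle. Thus $\mathcal H$ changes value at most $2k$ times around the circle, and $\mathrm N\le2k$.

Finally, a well-spread pair of $\psi$-sparse vectors has $|S|\le2\psi$ and $\ell_i\ge\min(cd/\psi,\,d/5)=cd/\psi$. For the stated $k$, this gives $F(k)\le2\psi e^{-ck/\psi}\le\varepsilon$. ∎

The assumption $d\ge4$ excludes a degenerate case of the algorithm: for $d=3$, no pivot separates the indices $1$ and $2$.

The same proof handles a whole dataset.

**Corollary 6.** *Let $\mathrm U\subseteq\{0,1\}^d$, and suppose that every pair $\mathbf u,\mathbf v\in\mathrm U$, including $\mathbf u=\mathbf v$, is well-spread with constant $c$. If $k\ge(\psi/c)\ln(\psi/(c\varepsilon))$, then with probability at least $1-\varepsilon$,* PivotHash *is exact on all pairs from $\mathrm U$ simultaneously.*

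**Proof.** Let $T$ be the union of all supports. Any two distinct indices of $T$ occur in the supports of some pair, so they are at least $cd/\psi$ apart in both directions. Hence $|T|\le\psi/c$. Run the preceding proof with $T$ in place of $S$. The failure probability is at most $(\psi/c)e^{-ck/\psi}\le\varepsilon$. ∎

**The pivots need not be random.** Put $\ell=\lceil cd/\psi\rceil$, and place pivots at $d$ and at the multiples of $\ell$ below $d$. Any $\ell$ consecutive indices then contain a pivot. By the proof of Theorem 3, these at most $\lceil\psi/c\rceil$ pivots are exact on every well-spread pair with constant $c$.

### 3.2. Sharpness of the guarantee

Call an index $x$ a *cut* of $p$ if $h_p(x-1)\ne h_p(x)$.

**Observation 7.**

(a) *If the sketch is exact on $\mathbf u,\mathbf v$, then $\mathcal H$ is injective on $S$.*

(b) *Each $p$ has exactly two cuts, and no $r$ consecutive indices contain both. Each index is a cut of at most three values of $p$.*

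**Proof.** (a) Both sketches vanish outside $\mathcal H(S)$. Exactness therefore gives
$$|S|=\langle\mathbf u,\mathbf v\rangle+\mathrm{d_H}(\mathbf u,\mathbf v)=\langle\mathbf u',\mathbf v'\rangle+\mathrm{d_H}(\mathbf u',\mathbf v')\le|\mathcal H(S)|.$$

(b) Let $m=\lceil d/2\rceil$, so that $m+1\le d-1$. By (1), $h_p(p+t)$ is $0$ for $0\le t<m$ and $1$ for $m<t<d$. The cuts of $p$ are thus $p$ and exactly one of $p+m$, $p+m+1$. They are at least $d-m-1=r$ steps apart in both directions. An index $x$ can be a cut only of $x$, $x-m$ or $x-m-1$. ∎

**Proof of Proposition 4.** Suppose that $x-1,x\in S$. By Observation 7(a), exactness requires $x$ to be a cut of some pivot. By Observation 7(b), this has probability at most $3k/d$. ∎

For $\mathbf e_1,\mathbf e_2$, or for $\mathbf e_1,\mathbf e_d$, a collision makes the two sketches equal. In these examples each of the four measures is wrong with probability at least $1-3k/d$.

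**Proof of Theorem 5.** The gaps $G_i=\{i+1,\dots,i+g_i\}$, for $i\in S$, partition the circle. Let $D_i$ be the set of values $p$ having a cut in $G_i$, and put $a_i=|D_i|/d$. Observation 7(b) and $r\ge d/5$ give
$$\sum_{i\in S}a_i\le2,\qquad a_i\le\min(3g_i/d,\,1)\le5\ell_i/d .$$
By Observation 7(a), exactness forces every $D_i$ to contain a pivot. (If $|S|=1$, this holds automatically.) In particular, the probability $x_i=(1-a_i)^k$ that $D_i$ contains no pivot is at most $1-q$.

Partition the circle into at most five arcs, each with at most $r$ indices. Fix one arc and consider the gaps contained in it. Their sets $D_i$ are disjoint, by Observation 7(b). Let $X$ count those sets that contain no pivot, and put $\mu=\mathbb E X$. Two of them both contain no pivot with probability $(1-a_i-a_j)^k\le x_ix_j$, so $\operatorname{Var}X\le\mu$. Hence
$$q\mu^2\le\Pr[X=0]\,\mu^2\le\operatorname{Var}X\le\mu,$$
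and $\mu\le1/q$. Summing over the arcs, the $x_i$ of all gaps contained in an arc add up to at most $5/q$. At most five gaps are contained in no arc, since each of them crosses a boundary between arcs.

Now put $y_i=e^{-10k\ell_i/d}\le e^{-2ka_i}$. If $a_i\le1/2$, then $e^{-2a_i}\le1-a_i$, so $y_i\le x_i\le e^{-q}$. At most three indices have $a_i>1/2$, and for these $y_i\le e^{-1}\le e^{-q}$. Altogether,
$$\sum_{i\in S}y_i\le\frac5q+5+3\le\frac{13}q,\qquad\max_{i\in S}y_i\le e^{-q}.$$
Therefore $F(10tk)=\sum_i y_i^{\,t}\le(13/q)\,e^{-q(t-1)}$. ∎

**Open Questions:** (i) We have not optimized the constants in Theorem 5. What are their best values? (ii) Our proof uses the fact that all pivots see the same circular order. The MaskHash heuristic of Pratap et al. (2020) changes the order for each pivot. Does it admit an equally short analysis?
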